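# Forging Human Computable Passwords: A Step Law for Random Challenges

Claude

*Autonomous unpublished manuscript*

## Abstract

In the password schemes of Blocki, Blum, Datta and Vempala, a user memorizes a random mapping $\sigma:[n]\to\mathbb Z_d$ and answers uniformly random challenges $C\in[n]^k$ with $f(\sigma(C))$. We ask how well an eavesdropper can forge passwords when $f$ and the password length $\lambda$ are fixed and $n$ grows. We prove, with no hardness assumption, that only finitely many answers are possible. For every $s\ge1$, the optimal limit superior of the success probability of polynomial time adversaries who see $\tilde O(n^s)$ challenge-response pairs equals $\mathrm{val}(\Pi)^\lambda$ for some partition $\Pi$ of the digits. Here $\mathrm{val}(\Pi)$ is the best probability of guessing $f(x)$ from the blocks containing the digits of $x$. The proof turns any forger into an algorithm that, at a larger key length, outputs a constant-size list containing the exact block labels of the secret. For the candidate functions of Blocki et al., the only possible answers are $10^{-\lambda}$ and $1$.

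For statistical adversaries we identify the partition and prove matching upper and lower bounds. This answers, for statistical algorithms, the question of Blocki et al. about which functions allow recovery from $\tilde O(n^{r(f)/2})$ pairs.

## 1 Introduction

A human computable password scheme should stay secure after many of its passwords have leaked. Blocki, Blum, Datta and Vempala [BBDV17] support their schemes with two general results. First, a statistical adversary needs $\tilde\Omega(n^{r(f)/2})$ pairs to find a mapping correlated with $\sigma$, where $r(f)$ is the distributional complexity of $f$. Second, if $f$ adds its last input to a function of the others, then a forger with constant advantage finds a correlated mapping with a small constant probability.

Both results concern the point at which the adversary first learns something. With more than two digits, that point can be far from a complete break. Consider, for $k\ge3$,
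$$f(x)=x_{k-1}+x_k+5\cdot|\{i\le k-2:x_i\ge5\}|\bmod 10. \tag{1}$$
From $\tilde O(n)$ pairs a statistical adversary can predict responses modulo 5, and so guess a response with probability $1/2$. He then makes no progress until the sample exponent reaches $k/2$. Blocki et al. gave a similar example and asked for a characterization of the functions whose secret can be recovered from $\tilde O(n^{r(f)/2})$ pairs [BBDV17, Appendix G.1].

A statistical analysis cannot tell the whole story, since Gaussian elimination finishes off (1) much earlier. One might expect unrestricted attacks to produce many other behaviors, such as a success probability that rises gradually with the sample exponent. We show that this never happens.

**Contributions.** Our main result (Theorem 1) holds for every fixed $f$ and all polynomial time adversaries. Their optimal asymptotic forging probability is a step function of the sample exponent, and the possible heights can be computed from the truth table of $f$. For the candidates $f_{k_1,k_2}$ of [BBDV17], nothing lies between random guessing and a complete break (Theorem 2).

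The main tool is a black-box reduction (Theorem 4). Given a forger with constant success probability, it extracts the exact labels of $\sigma$ under a partition of the digits, and these labels suffice to forge at least as well. It costs a constant factor in the key length and in the number of pairs, plus $O(n\log n)$ pairs. It also handles small inverse polynomial advantages, at polynomial cost.

For statistical adversaries we locate the steps (Theorem 3). Recovery is governed by a parameter $r^*(f)\ge r(f)$. The two parameters agree for all evenly distributed functions exactly when the base $d$ is prime (Claim 2).

## 2 Definitions

### 2.1 Notation

Fix $d\ge2$, a nonconstant $f:\mathbb Z_d^k\to\mathbb Z_d$, and a password length $\lambda$. Constants may depend on these, and $\tilde O$ hides powers of $\log n$. The key $\sigma\in\mathbb Z_d^n$ and the variable $x\in\mathbb Z_d^k$ are uniform unless stated otherwise.

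Let $X_k$ be the set of $k$-tuples of distinct indices in $[n]$. A *pair* is $(C,f(\sigma(C)))$ with $C$ uniform in $X_k$. A key is *equivalent* to $\sigma$ if it gives the same response to every challenge. A key is *balanced* if each digit has frequency $1/d\pm n^{-1/3}$. A random key is balanced with probability $1-o(1)$.

### 2.2 Password Unforgeability

We use the UF-RCA game of [BBDV17]. The adversary receives $m$ independent pairs and $\lambda$ fresh random challenges, and he *wins* by answering all $\lambda$ correctly. For $s\ge1$ define
$$\alpha_f(s,\lambda)=\sup_{\mathcal A}\ \limsup_{n\to\infty}\ \Pr[\mathcal A\text{ wins}],$$
where $\mathcal A$ ranges over probabilistic polynomial time adversaries with $m=\tilde O(n^s)$.

### 2.3 Security Parameters of $f$

For a partition $\Pi$ of $\mathbb Z_d$, let $\pi(a)$ be the block containing $a$. We apply $\pi$ to tuples coordinatewise. A *labeling* $\tau:[n]\to\Pi$ is *$\delta$-accurate* if it differs from $\pi\circ\sigma$ in at most $\delta n$ places. It is *exact* if it equals $\pi\circ\sigma$.

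**Definition 1.** Put $W_\Pi(y\mid\beta)=\Pr[f(x)=y\mid\pi(x)=\beta]$. The *value* of $\Pi$ is
$$\mathrm{val}(\Pi)=\mathbb E_x\max_yW_\Pi(y\mid\pi(x)).$$
The partition is *$r$-stable* if, for all $y$ and all $S\subseteq[k]$ with $|S|\le r$,
$$\Pr[f(x)=y\mid\pi(x),x_S]=W_\Pi(y\mid\pi(x)).$$

In words, once the blocks of all inputs are known, revealing $r$ inputs in full says nothing more about the response. Recall that $r(f)$ is the least positive Hamming weight at which some indicator $\mathbf 1\{f=y\}$ has a nonzero Fourier coefficient.

**Claim 1.** *For each $r$ there is an $r$-stable partition $\Pi_r$, computable from $f$, that every $r$-stable partition refines. The least $r$ for which $\Pi_r$ has more than one block is $r(f)$. Moreover,*
$$r^*(f):=\min\{r:\mathrm{val}(\Pi_r)=1\}$$
*satisfies $r(f)\le r^*(f)\le k$.*

The proof is in Appendix A. Symmetries of $f$ can hide the names of the blocks, so we allow short lists.

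**Definition 2.** An algorithm *extracts* $\Pi$ if it outputs a list of $O(1)$ partitions with labelings, and one entry is $\Pi$ with its exact labeling.

## 3 Security Levels of Human Computable Functions

**Theorem 1.** *There is a nondecreasing function $v_f$ on $[1,\infty)$ such that $v_f(s)$ is the value of a $\lfloor2s\rfloor$-stable partition and*
$$\alpha_f(s,\lambda)=v_f(s)^\lambda\qquad\text{for every fixed }\lambda.$$
*Furthermore, for $s'>s$ there is a $c>0$ such that every polynomial time adversary with $\tilde O(n^s)$ pairs wins with probability at most $v_f(s')^\lambda+n^{-c}$ for all large $n$.*

Thus $v_f$ has finitely many jumps, and away from them the error term is polynomially small. The theorem also shows that attacking the digits of a password jointly is asymptotically no better than attacking them one at a time.

As in [BBDV17], call $f$ *evenly distributed* if $f(x)=g(x_1,\dots,x_{k-1})+x_k$ for some $g$. The candidates of that paper are of this kind. For $k_1,k_2\ge1$, the function $f_{k_1,k_2}$ takes ten *table* digits $x_0,\dots,x_9$, then $k_1$ *selector* digits, then $k_2$ *tail* digits. It outputs $x_j$ plus the sum of the tail, where $j$ is the sum of the selector and all sums are modulo 10.

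**Theorem 2.** *Let $f$ be evenly distributed and let $s\ge1$.*

1. *If $d$ is prime, then $v_f(s)\in\{1/d,1\}$.*
2. *If $d=10$, then $v_f(s)$ is the value of the partition into residues modulo $1$, $2$, $5$ or $10$. It never lies strictly between $1/2$ and $1$.*
3. *If $f=f_{k_1,k_2}$, then $v_f(s)\in\{1/10,1\}$.*

*In cases 1 and 3, the reduction of Theorem 4 below, with $r=2$ and $v=1/d$, can output a single equivalent key with probability $1-\eta-o(1)$.*

Both theorems are proved in Appendix D, using the results of the next two sections.

## 4 Statistical Adversaries and Lower Bounds

### 4.1 Statistical Algorithms

A statistical adversary sees pairs only through an oracle [FGRVX17, FPV18].

- A call to $\text{1-MSTAT}(L)$ evaluates a chosen $L$-valued function on a fresh pair.
- A call to $\mathrm{VSTAT}(T)$ returns the probability $p$ of a chosen event, with an arbitrary error of at most $\max\{1/T,\sqrt{p(1-p)/T}\}$.

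We say that an algorithm has *order $r$* if it makes $\tilde O(n^{r/2})$ calls to $\text{1-MSTAT}(\tilde O(n^{\lceil r/2\rceil}))$, or polynomially many calls to $\mathrm{VSTAT}(\tilde O(n^r))$. Up to logarithmic factors, the first budget is the one used by the attacks in [FPV18, BBDV17].

**Theorem 3.** *Fix an integer $r\ge2$ and either oracle. Some polynomial time adversary of order $r$ wins with probability $\mathrm{val}(\Pi_r)^\lambda-o(1)$. No adversary of order $r$, whatever its running time, can guarantee more than $\mathrm{val}(\Pi_r)^\lambda+o(1)$.*

*If $r\ge r^*(f)$, a polynomial time algorithm of order $r$ finds an equivalent key with probability $1-o(1)$. Otherwise no algorithm of order $r$ can guarantee more than probability $o(1)$ of doing so.*

For $r(f)\ge2$, the statistical answer to the question of Blocki et al. is therefore the condition $r^*(f)=r(f)$. When $r(f)=1$, a sample of $\tilde O(\sqrt n)$ pairs does not even mention most indices.

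**Claim 2.** *If $d$ is prime, every evenly distributed $f$ has $r^*(f)=r(f)$. If $d$ is composite, then for all $1\le\rho\le k$ some evenly distributed $f$ has $r(f)=\rho$ and $r^*(f)=k$.*

### 4.2 Upper and Lower Bounds

Theorem 3 follows from three lemmas. The first takes partial knowledge of the key and improves it until it is stable and exact.

**Lemma 1.** *For each $r\ge2$ there are a $\delta_0>0$ and a polynomial time algorithm with the following property. Let $\sigma$ be balanced. Given $\Pi$ and a $\delta_0$-accurate labeling, with probability $\Omega(1)$ the algorithm outputs an $r$-stable partition of value at least $\mathrm{val}(\Pi)$, together with its exact labeling. It can use either $O(n^{r/2}\log n)$ calls to $\text{1-MSTAT}(O(n^{\lceil r/2\rceil}\log n))$ or polynomially many calls to $\mathrm{VSTAT}(O(n^r))$.*

**Lemma 2.** *Let $\sigma$ be balanced, and suppose that a list of length $O(\log n)$ contains $\Pi$ with its exact labeling. Then in polynomial time one can win with probability $\mathrm{val}(\Pi)^\lambda-o(1)$. If $\mathrm{val}(\Pi)=1$, one can find an equivalent key with probability $1-o(1)$. Each list entry costs $O(n\log n)$ calls to $\text{1-MSTAT}(2)$, or one call to $\mathrm{VSTAT}(O(n))$.*

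**Lemma 3.** *Let $\Pi$ be $r$-stable, and give the adversary $\pi\circ\sigma$ for free.*

1. *With $q$ calls to $\text{1-MSTAT}(L)$, he wins with probability at most $\mathrm{val}(\Pi)^\lambda+O(\sqrt{qL/n^{r+1}}+1/n)$.*
2. *Let $T\le n^{r+1}/(\ln n)^{2k+1}$. With at most $n^{\ln n}$ calls to $\mathrm{VSTAT}(T)$, he wins with probability at most $\mathrm{val}(\Pi)^\lambda+o(1)$ against some valid oracle.*

Claim 2 is proved in Appendix A, and the other statements in Appendices B and C.

## 5 Security Analysis

We now drop the restriction to statistical adversaries.

**Theorem 4.** *Fix an integer $r\ge2$ and $\eta>0$. There is a constant $K$ such that the following holds for all large $n_0$, all $m\ge1$, all $v\in[0,1]$ and all $\epsilon\in[n_0^{-1/10},1]$.*

*Suppose that $\mathcal A$ uses $m$ pairs at key length $n_0$ and wins with probability at least $v^\lambda+\epsilon$. Then at key length $n=\lceil Kn_0/\epsilon^2\rceil$, a black-box reduction extracts an $r$-stable partition of value greater than $v$ with probability at least $1-\eta$. It uses*
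$$O(\epsilon^{-2k-12}m+n^{r/2}\log n)$$
*pairs, and time polynomial in $n$, $m$ and the running time of $\mathcal A$.*

There are only finitely many values. So if $\mathcal A$ wins with constant probability $\alpha$, we may take $v^\lambda$ just below $\alpha$ and obtain $\mathrm{val}(\Pi)^\lambda\ge\alpha$.

The proof, in Appendix D, goes as follows. We vary one index of a password challenge and record the set of indices for which the forger gives a chosen answer. Call two digits close if these sets usually contain about equally many indices of each. A hybrid argument shows that the forger does no better than the partition into classes of close digits.

To recover that partition, we run the forger on random small subsets of the key. These subkeys are nearly uniform, and the random relabeling makes the forger treat all indices with the same digit alike. Counting how often two indices appear in the same set then separates the classes. Lemma 1 removes the remaining errors.

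## 6 Related Work

The closest work is [BBDV17]. Its reduction requires an evenly distributed $f$, and it returns an $\epsilon/8$-correlated key with probability $\epsilon^3/(8d)^2$. Unlike ours, it keeps the key length and needs only $\lambda$ extra pairs. We take from it the idea of varying one index of a challenge.

For $d=2$ the model is Goldreich's random local function. Bogdanov and Qiao [BQ12] turn a correlated assignment into an inverse. Applebaum [App13] turns predictors into inverters, including predictors with constant advantage for general predicates. Tan and Vasudevan [TV25] turn distinguishers into inverters for all Boolean predicates, with a factor $\tilde O((n/\epsilon)^2)$ more outputs. Random relabeling is standard in this literature, and we claim no novelty for the Boolean dichotomy, where there are just two partitions. The new feature of Theorem 4 is that it accounts for every intermediate success probability over every finite alphabet.

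Feldman, Perkins and Vempala [FPV18] settle the Boolean statistical problem. Our power iteration with fresh samples adapts their algorithm, and our use of hypercontractivity follows them and [BBDV17]. The first part of Lemma 3 is in the spirit of the chi-square method of [ACT20].

Learning in stages, each conditioned on the previous ones, underlies the leap exponents for multi-index models [ABM23, DLB25]. Our $r^*$ is an analogue with partitions in place of subspaces, and the construction of $\Pi_r$ is a form of color refinement. Abbe and Sandon [AS15] determine the finest recoverable partition in graph block models, and our final error correction follows their use of profiles. Kunisky [Kun24] studies detection over general alphabets, and Chan, d'Orsi and Xu [CdX26] study refutation. Those results are information theoretic or concern restricted classes of algorithms.

## 7 Discussion

Theorem 1 lists the possible levels of security, but it does not say which one polynomial time adversaries reach. Proving $v_f(s)<1$ for any $f$ and $s\ge1$ would prove $\mathrm P\ne\mathrm{NP}$, because a key consistent with $n\log n$ pairs predicts almost every response. For the same reason, our characterization of recoverable functions is limited to statistical algorithms. None of our results uses the RP-CSP conjecture of [BBDV17].

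**Open Questions.** Does a version of Theorem 1 with multiplicative error hold when $\lambda$ grows with $n$? Is there a step law when the adversary chooses some of the challenges?

## A Security Parameters

*Proof of Claim 1.* For a partition $\Pi$ and $|S|\le r$, consider the functions
$$\Phi_{S,y,\beta}(x_S)=\Pr[f(x)=y,\ \pi(x_{[k]\setminus S})=\beta\mid x_S].$$
The partition is $r$-stable exactly when each of them depends only on $\pi(x_S)$. Refine $\Pi$ by separating $a$ from $b$ whenever replacing $a$ by $b$ in one coordinate can change one of these functions. Starting from the one-block partition, this process stops at an $r$-stable partition $\Pi_r$.

Suppose that an $r$-stable $\Pi'$ refines the current partition. Each function $\Phi$ for $\Pi$ is a sum of functions $\Phi$ for $\Pi'$, so the next step splits no block of $\Pi'$. By induction, $\Pi'$ refines $\Pi_r$.

The one-block partition is $r$-stable exactly when all Fourier coefficients of weight $1,\dots,r$ of the indicators $\mathbf 1\{f=y\}$ vanish, that is, when $r<r(f)$. Its value is below 1. Finally, taking $S=[k]$ shows that every $k$-stable partition has value 1. ∎

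**Fact 1.** *Let $d$ be squarefree and let $f$ be evenly distributed. Every $1$-stable partition consists of the cosets of a subgroup $H\le\mathbb Z_d$, and its value is at most $1/|H|$.*

*Proof.* Write $f=g+x_k$. Let $H$ be generated by the differences of digits that share a block, so that each block lies in a coset of $H$.

Fix the blocks of $x_1,\dots,x_{k-1}$, and let $\nu$ be the resulting law of $g$. Stability for $S=\{k\}$ gives $\nu(y-a)=\nu(y-b)$ whenever $\pi(a)=\pi(b)$. Thus $\nu$ is $H$-invariant, which proves the bound on the value.

Now take all $k-1$ blocks equal to a block $B$. Invariance implies that $|H|$ divides $|B|^{k-1}$. Since $|H|$ is squarefree, it divides $|B|$, so $B$ is a whole coset. ∎

*Proof of Claim 2.* If $d$ is prime, Fact 1 shows that $\Pi_{r(f)}$ consists of singletons, so it has value 1.

If $d=ab$ with $a,b>1$, represent digits by $0,\dots,d-1$ and put
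$$f(x)=a\sum_{i\le k-\rho}\lfloor x_i/a\rfloor+\sum_{i>k-\rho}x_i\bmod d.$$
Fixing fewer than $\rho$ inputs leaves $f$ uniform, while the last $\rho$ inputs determine $f\bmod a$. Hence $r(f)=\rho$, and every $\rho$-stable partition separates different residues modulo $a$.

Given all residues modulo $a$, a single unrevealed input makes $f$ uniform on a known coset of $a\mathbb Z_d$. The partition into residues is therefore $(k-1)$-stable, with value $1/b$. It equals $\Pi_r$ for $\rho\le r<k$, so $r^*(f)=k$. Example (1) is the case $a=5$, $b=\rho=2$. ∎

## B Security Upper Bounds

In this appendix $\sigma$ is balanced and $n$ is large. The parameter $\delta$ is a sufficiently small constant, and the constants in $O(\delta)$ do not depend on it.

**Lemma 4.** *Suppose that $\Pi$ is not $r$-stable and $\tau$ is $\delta$-accurate. With the resources of Lemma 1, one can find a strictly finer partition and an $O(\delta)$-accurate labeling for it with probability $\Omega(1)$.*

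*Proof.* **The matrix.** Let $\rho\le r$ be least such that $\Pi$ is not $\rho$-stable. Choose $S$ of size $\rho$, a digit $y$ and $\beta\in\Pi^k$ such that
$$\Psi(x_S)=\mathbb E\big[\mathbf 1\{\pi(x)=\beta\}\big(\mathbf 1\{f(x)=y\}-W_\Pi(y\mid\beta)\big)\ \big|\ x_S\big]$$
is not identically zero. In each coordinate, $\Psi$ is supported on one block. By minimality of $\rho$, it also sums to zero over each coordinate.

Split $S=S_1\sqcup S_2$ with $|S_1|=\max\{1,\lfloor\rho/2\rfloor\}$. Put $I=[n]^{S_1}$, $J=[n]^{S_2}$ and $N=|I|$. Then
$$N\le n^{r/2},\qquad |J|\le n^{\lceil r/2\rceil},\qquad N|J|\le n^r.$$
Inner products, norms and matrix products on $I$ and $J$ use averages instead of sums.

For a pair $(C,y')$ write $i=C_{S_1}$, $z=C_{S_2}$ and
$$e=\mathbf 1\{\tau(C)=\beta\}\big(\mathbf 1\{y'=y\}-W_\Pi(y\mid\beta)\big).$$
Define $P$ by $\langle g,Pv\rangle=\mathbb E[e\,g(i)v(z)]$. Its entries are $(n^\rho/|X_\rho|)\,\mathbb E[e\mid i,z]$ on tuples of distinct indices, and zero elsewhere. They are at most 2 in absolute value.

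Let $P_0(i,z)=\Psi(\sigma(i),\sigma(z))$. The entries of $P$ and $P_0$ differ by $O(\delta)$ when the indices in $(i,z)$ are distinct and correctly labeled. This covers all but an $O(\delta)$ fraction of the entries, so $\|P-P_0\|_{\rm HS}^2=O(\delta)$.

Testing on indicators of digit patterns gives $\|P_0\|_{\rm op}=\Omega(1)$. Hence the top eigenvalue $\omega$ of $G=PP^*$ is bounded below independently of $\delta$, and $\Lambda:=\mathrm{tr}(G^2)/\omega^2=O(1)$.

**Multiplying with the oracle.** Given $v$, round $e\,v(z)$ randomly and without bias to a neighboring point $Y$ of the grid $\{0,\pm\|v\|,\pm2\|v\|,\pm4\|v\|,\dots\}$. Then $Y^2\le4v(z)^2+\|v\|^2$. Since $|v(z)|\le\sqrt{|J|}\,\|v\|$, only $O(\log n)$ grid points occur. Thus one oracle call can return $(i,Y)$, with the rounding coin built into the query.

Make $M=\lceil Dn^{r/2}\rceil$ calls, for a constant $D\ge1$, and form $w=(N/M)\sum_tY_t\mathbf 1_{i_t}$. Then
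$$\mathbb Ew=Pv,\qquad \mathrm{Var}\langle w,g\rangle\le6\|v\|^2\|g\|^2/M.$$
The same procedure applies to $P^*$. Its estimate $v$ of $P^*u$ satisfies $\mathbb E\|v\|^2\le(4+6|J|/M)\|u\|^2$. Estimating $P^*u$ and then $Pv$ therefore gives an unbiased estimate of $Gu$, whose variance in any unit direction is at most
$$\Big(\frac{24}M+\frac6M\Big(4+\frac{6|J|}M\Big)\Big)\|u\|^2\le\frac{84}{DN}\|u\|^2.$$
Choose $D$ so that $84/(D\omega^2)\le\delta$.

**Power iteration.** Start from $u_0$ with independent uniform entries $\pm\sqrt N$, and iterate $t^*=\lceil\log_2N\rceil+1$ times. For the analysis, divide the $t$-th iterate by $\omega^t$. Then
$$u_t=Gu_{t-1}/\omega+\zeta_t.$$
Given the past, $\zeta_t$ has mean zero and variance at most $\delta\|u_{t-1}\|^2/N$ in each unit direction.

Let $s_t=\mathbb E\|u_t\|^2$ and $b_t=\max_{\|g\|=1}\mathbb E\langle u_t,g\rangle^2$. We have $s_0=N$, $b_0=1$ and
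$$b_t\le b_{t-1}+\delta s_{t-1}/N,\qquad s_t\le\Lambda b_{t-1}+\delta s_{t-1}.$$
The second inequality follows by summing over an eigenbasis of $G$. By induction, for $t\le t^*$,
$$s_t\le4\Lambda+\delta^tN,\qquad b_t\le1+2\delta+4\Lambda\delta t/N\le2.$$

Let $g_0$ be a unit top eigenvector. The Rademacher sum $\langle u_0,g_0\rangle$ has variance 1 and fourth moment at most 3. By the Paley–Zygmund inequality, its absolute value is at least $1/2$ with probability at least $3/16$. Also,
$$\mathbb E\langle u_{t^*}-u_0,g_0\rangle^2\le\sum_{t<t^*}\delta s_t/N\le3\delta.$$
Put $p=P_0P_0^*u_{t^*-1}/\omega$. Since $s_{t^*-1}\le4\Lambda+1$, we have $\mathbb E\|u_{t^*}-p\|^2=O(\delta)$. By Markov's inequality, with probability at least $1/8$ both $\|u_{t^*}\|\ge1/4$ and $\|u_{t^*}-p\|^2=O(\delta)$. Normalizing gives a unit vector $u$ within $O(\sqrt\delta)$ of the range of $P_0$.

With $\mathrm{VSTAT}(n^r/\delta^2)$ we instead estimate each entry of $P$ to within $O(\delta)$, using two events of probability at most $2n^{-\rho}$. A top left singular vector $u$ of the estimate is again within $O(\sqrt\delta)$ of the range of $P_0$.

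**Splitting a block.** We now have $\|u-g\circ\sigma\|^2=O(\delta)$, where $g$ is a linear combination of the functions $\Psi(\cdot,x_{S_2})$. In particular, $\max|g|\ge1/2$. Choose a line $a\mapsto g(a,w)$ through a point where this maximum is attained. The line is supported on one block $B$ and sums to zero, so it has an entry of at least $1/(2d)$.

Among the $d+1$ thresholds $j/(2d(d+2))$ with $1\le j\le d+1$, some $\theta$ is at distance at least $1/(4d(d+2))$ from all $d$ entries. The set $A=\{a:g(a,w)>\theta\}$ is a nonempty proper subset of $B$.

At least half of the index tuples $z'$ with $\sigma(z')=w$ have mean squared error $O(\delta)$ along the line $u(\cdot,z')$. For each of them, $\{i\in[n]:u(i,z')>\theta\}$ differs from $\sigma^{-1}(A)$ in $O(\delta n)$ places. Guess $z'$, $\theta$ and $A$ at random, and use this set to split the label $B$ into $A$ and $B\setminus A$. The guesses are good with constant probability. ∎

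*Proof of Lemma 1.* Apply Lemma 4 at most $d-1$ times. With probability $\Omega(1)$ we reach an $r$-stable refinement, which we rename $\Pi$, with an $O(\delta_0)$-accurate labeling $\tau$. Refinement never decreases the value.

Define the *profile* of a digit $a$ to be the vector $(\Phi_{\{j\},y,\beta}(a))_{j,y,\beta}$ from Appendix A. Let $\Pi^*$ group the digits with equal profiles. By stability, $\Pi$ refines $\Pi^*$. Moreover, $W_\Pi(y\mid\pi(x))$ is unchanged when one input is replaced by a digit with the same profile. Hence
$$W_\Pi(y\mid\pi(x))=W_{\Pi^*}(y\mid\pi^*(x)).$$
So $\Pi^*$ has the same value as $\Pi$. Averaging the stability identity for $\Pi$ shows that $\Pi^*$ is also $r$-stable.

For every index $i$, the probability
$$\Pr\big[f(\sigma(C))=y,\ \tau(C_{[k]\setminus\{j\}})=\beta\ \big|\ C_j=i\big]$$
is within $O(\delta_0)$ of the corresponding entry in the profile of $\sigma(i)$. By Chernoff bounds, $O(n\log n)$ calls to $\text{1-MSTAT}(O(n))$ estimate all these probabilities to within $\delta_0$, with probability $1-o(1)$. So do $O(n)$ calls to $\mathrm{VSTAT}(O(n))$. Distinct profiles are a constant distance apart. For small $\delta_0$, the nearest profile therefore gives $\pi^*(\sigma(i))$ for every $i$. ∎

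*Proof of Lemma 2.* Each entry $(\Pi',\tau)$ gives a predictor $C\mapsto\arg\max_yW_{\Pi'}(y\mid\tau(C))$. The exact entry has accuracy $\mathrm{val}(\Pi)-o(1)$. Estimate all accuracies to within $o(1)$, and apply the best predictor to each of the $\lambda$ independent challenges.

If $\mathrm{val}(\Pi)=1$, turn each entry into a key by choosing one digit from each block. The exact entry gives an equivalent key. We show that a key $\sigma'$ that errs on fewer than a $c/n$ fraction of challenges is equivalent to $\sigma$, for a small constant $c>0$. The stated queries then distinguish the equivalent keys from the others.

Call two digits *twins* if replacing one by the other in a single coordinate never changes $f$. Let $\phi(a)$ be the most frequent value of $\sigma'$ on $\sigma^{-1}(a)$. Each combination $(a,\phi(a))$ occurs at $\Omega(n)$ indices. The error bound therefore forces $f(\phi(x))=f(x)$ for all $x$. It also forces
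$$f(\sigma'(i),\phi(w))=f(\sigma(i),w)=f(\phi(\sigma(i)),\phi(w))$$
for every index $i$ and every $w\in\mathbb Z_d^{k-1}$, with the distinguished input in any position.

The first identity shows that $\phi$ maps non-twins to non-twins, so its image meets every twin class. The second then shows that $\sigma'(i)$ is a twin of $\phi(\sigma(i))$. Thus $\sigma'$ is equivalent to $\sigma$. ∎

## C Statistical Lower Bounds

*Proof of Lemma 3.* Condition on $\ell=\pi\circ\sigma$. The digits $\sigma(i)$ are now independent and uniform in their blocks. Let $Q_\sigma$ be the law of a pair, and define the reference law
$$Q_0(C,y)=W_\Pi(y\mid\ell(C))/|X_k|.$$
Its support contains that of $Q_\sigma$.

Answers generated from $Q_0$ are independent of $\sigma$ given $\ell$. The target challenges are disjoint with probability $1-O(1/n)$. So an adversary who receives such answers wins with probability at most $\mathrm{val}(\Pi)^\lambda+O(1/n)$, on average over $\ell$ and the targets. It remains to compare the two kinds of answers. For this we also fix the targets and the adversary's coins.

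For an event $E$, let $\Delta_E=Q_\sigma(E)-Q_0(E)$. This is the average over $C$ of
$$\Delta_C=\mathbf 1\{(C,f(\sigma(C)))\in E\}-p_C,\qquad p_C=Q_0(E\mid C).$$
Suppose that $C$ and $C'$ share at most $r$ indices. Given the shared digits, $\Delta_C$ and $\Delta_{C'}$ are independent, and they have mean zero by stability. For each $C$, only an $O(n^{-r-1})$ fraction of the $C'$ share more indices. For those we use $\mathbb E\Delta_C\Delta_{C'}\le(p_C+p_{C'})/2$. Hence
$$\mathbb E_\sigma\Delta_E^2=O\big(Q_0(E)/n^{r+1}\big). \tag{2}$$

**Part 1.** Draw $\sigma$, and independently generate the answers from $Q_0$. Let $Z_t$ be the likelihood ratio of the first $t$ answers under $Q_\sigma$ against $Q_0$. It is a martingale with $Z_0=1$. Its increments have conditional variance $Z_{t-1}^2\chi_t$, where
$$\chi_t=\sum_E\Delta_E^2/Q_0(E)$$
and $E$ ranges over the outcomes of the $t$-th query with $Q_0(E)>0$. That query is independent of $\sigma$, so (2) gives $\mathbb E\chi_t=O(L/n^{r+1})$.

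Stop the martingale when it first exceeds 2, and call its final value $Z'$. Then $\mathbb E(Z'-1)^2=O(qL/n^{r+1})$. Whether or not it stops early, $(1-Z_q)_+\le|Z'-1|$. The two joint laws of the key and the answers are therefore at total variation distance
$$\mathbb E(1-Z_q)_+=O\big(\sqrt{qL/n^{r+1}}\big).$$

**Part 2.** We use the following form of hypercontractivity [OD14, Theorem 10.21]. Consider independent finite random variables whose atoms all have mass at least $1/d$. If $\Delta$ is a sum of functions of at most $k$ of them, then $\|\Delta\|_b\le(bd)^{k/2}\|\Delta\|_2$ for $b\ge2$.

Take $b=\lceil2\ln^2n\rceil$ and write $p=Q_0(E)$. By passing to the complement we may assume $p\le1/2$. By (2) and Markov's inequality, except with probability $e^{-b}$,
$$|\Delta_E|\le O\big((\ln n)^k\sqrt{p/n^{r+1}}\big)\le\tfrac14\sqrt{p/T}.$$
If $p\le16/T$, this is at most $1/T$. Otherwise $|\Delta_E|\le p/16$, so $Q_\sigma(E)(1-Q_\sigma(E))\ge p/16$. In both cases $p$ is a valid answer.

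The queries made when all answers come from $Q_0$ form a fixed sequence. By a union bound, all these answers are valid with probability $1-o(1)$. ∎

*Proof of Theorem 3.* Run Lemma 1 from the one-block partition $\lceil\log n\rceil$ times. With probability $1-o(1)$, some run returns an $r$-stable partition with its exact labeling. By Claim 1, its value is at least $\mathrm{val}(\Pi_r)$. Lemma 2 gives both positive statements.

Lemma 3 applied to $\Pi_r$ gives the bound on forging, since order $r$ means $qL=\tilde O(n^{r+1/2})$ or $T=\tilde O(n^r)$. An equivalent key wins the game for every $\lambda$. If $\mathrm{val}(\Pi_r)<1$, taking $\lambda$ to be an arbitrarily large constant shows that such a key is found with probability $o(1)$. ∎

## D Security Proofs

*Proof of Theorem 4.* **Step 1: the forger defines a partition.** Put $\kappa=k\lambda$, and let $F:\mathbb Z_d^\kappa\to\mathbb Z_d^\lambda$ apply $f$ to each of $\lambda$ groups of inputs. Give $\mathcal A$ its $m$ pairs for a key $\sigma_0\in\mathbb Z_d^{n_0}$, and fix its coins. Its answers define a function $h:[n_0]^\kappa\to\mathbb Z_d^\lambda$, which we set to zero on invalid challenges.

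Choose $C\in[n_0]^\kappa$, $j\in[\kappa]$ and $y\in\mathbb Z_d^\lambda$ uniformly. Define
$$V_0=\{i:h(C^{j\leftarrow i})=y\},\qquad \mu_a=|V_0\cap\sigma_0^{-1}(a)|/n_0,$$
where $C^{j\leftarrow i}$ is $C$ with its $j$-th entry replaced by $i$. Computing $V_0$ takes at most $n_0$ runs of $\mathcal A$ on the same pairs.

Let $D(a,b)=\mathbb E|\mu_a-\mu_b|$, averaged over a uniform $\sigma_0$, the pairs, the coins and $(C,j,y)$. This is a pseudometric on the digits. Put
$$c_1=\kappa^2d^{\kappa+\lambda+1},\qquad\theta=\epsilon/(2c_1).$$
Let $\Pi$ consist of the components of the graph that joins $a$ and $b$ when $D(a,b)\le\theta$. Distances within a block are at most $d\theta$, and distances between blocks exceed $\theta$.

We claim that $\mathrm{val}(\Pi)>v$. For $x\in\mathbb Z_d^\kappa$ set
$$w_y(x)=d^\kappa\Pr[h(C)=y,\ \sigma_0(C)=x].$$
Repeated indices have probability $O(1/n_0)$, so
$$\sum_yw_y(x)=1+O(1/n_0),\qquad\Pr[\mathcal A\text{ wins}]=\mathbb E_xw_{F(x)}(x)+O(1/n_0).$$
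Suppose that $x$ and $x'$ differ only at $j$, where they equal $a$ and $b$. Averaging first over $C_j$ gives
$$w_y(x)-w_y(x')=d^\kappa\,\mathbb E\big[\mathbf 1\{\sigma_0(C_l)=x_l\ \forall l\ne j\}(\mu_a-\mu_b)\ \big|\ j,y\big].$$
This is at most $\kappa d^{\kappa+\lambda}D(a,b)$ in absolute value. Changing one coordinate at a time, we get $|w_y(x)-w_y(x')|\le c_1\theta$ whenever $\pi(x)=\pi(x')$.

Choose a representative $x^\beta$ for each $\beta\in\Pi^\kappa$. With $\beta$ distributed as $\pi(x)$,
$$\begin{aligned}\Pr[\mathcal A\text{ wins}]&\le\mathbb E_\beta\sum_yw_y(x^\beta)\Pr[F(x)=y\mid\beta]+c_1\theta+O(1/n_0)\\&\le\mathrm{val}(\Pi)^\lambda+\epsilon/2+O(1/n_0).\end{aligned}$$
This proves the claim.

**Step 2: running the forger on subkeys.** Let $\sigma$ be the unknown key of length $n$. Put $n_a=|\sigma^{-1}(a)|$ and $\gamma=n_0/n\le\epsilon^2/K$. By Markov's inequality, with probability at least $1-\eta/2$,
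$$\sum_a(n_a/n-1/d)^2\le2/(\eta n).$$
Fix such a key. It is balanced for large $n$.

Choose a uniform injection $\iota:[n_0]\to[n]$, and put $\sigma_0=\sigma\circ\iota$. Taking $n_0$ draws with and without replacement from $n$ balls of $d$ colors gives laws at total variation distance at most $dn_0/n$ [DF80, Theorem 4]. With replacement, the relative entropy from the uniform law is at most
$$n_0d\sum_a(n_a/n-1/d)^2\le2d\gamma/\eta.$$
By Pinsker's inequality, $\sigma_0$ is within total variation distance $d\gamma+\sqrt{d\gamma/\eta}$ of uniform. Choose $K$ so that this is at most $\theta/2$.

Draw pairs until $m$ of them have all their indices in the image of $\iota$. This takes $O(m\gamma^{-k})$ draws in expectation, and it yields independent pairs for $\sigma_0$. Compute $V_0$, and call $V=\iota(V_0)$ a *probe*. For $a,b$ in different blocks, this experiment satisfies
$$\mathbb E|\mu_a-\mu_b|\ge\theta/2. \tag{3}$$

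**Step 3: probes separate the blocks.** Composing $\iota$ with a permutation of $[n]$ that preserves $\sigma$ changes neither the law of $\iota$ nor the key $\sigma_0$. The law of $V$ is therefore invariant under these permutations. So for distinct indices $i,i'$,
$$\Pr[i,i'\in V]=\Gamma(\sigma(i),\sigma(i'))$$
for some symmetric $d\times d$ matrix $\Gamma$.

Put $\nu_a=|V\cap\sigma^{-1}(a)|/n_a=d\gamma\mu_a(1+O(n^{-1/3}))$. Averaging over $i,i'$ gives $\Gamma(a,b)=\mathbb E\nu_a\nu_b+O(1/n)$. If $a,b$ lie in different blocks, then (3) implies
$$\Gamma(a,a)+\Gamma(b,b)-2\Gamma(a,b)=\mathbb E(\nu_a-\nu_b)^2+O(1/n)\ge\gamma^2\theta^2/5.$$
The error terms are absorbed because $\epsilon\ge n_0^{-1/10}$ and $\gamma^2\theta^2=\Theta(\epsilon^6)$. After possibly exchanging $a$ and $b$,
$$\Gamma(a,a)-\Gamma(b,a)\ge\xi:=\gamma^2\theta^2/10. \tag{4}$$

**Step 4: decoding.** Guess $\Pi$. For each two digits in different blocks, guess the order $(a,b)$ in which (4) holds, and choose three distinct random indices $i_0,i_1,i_2$. With probability $\Omega(1)$, independent of $\epsilon$, all guesses are right and every triple has digits $(a,a,b)$. Condition on this event.

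Generate $R$ independent probes. For each $(a,b)$, let $Y(i)$ be the fraction of probes that contain both $i$ and $i_0$. Set
$$U_{ab}=\{i:Y(i)>(Y(i_1)+Y(i_2))/2\},\qquad U_{ba}=[n]\setminus U_{ab}.$$
Call $i$ *good* if $|Y(i)-\Gamma(\sigma(i),a)|<\xi/4$ for every $(a,b)$. By Chebyshev's inequality, an index other than those chosen as some $i_0$ fails to be good with probability at most $16d^2/(R\xi^2)$.

Take $R$ to be a large constant times $\xi^{-2}$, so that $R=O(\epsilon^{-12})$. Then, with probability at least $1/2$, every $i_1$ and $i_2$ is good and at most $\delta_0n$ indices are not. In that case (4) shows that $U_{ab}$ contains every good index with digit $a$ and no good index with digit $b$.

Label $i$ by $\pi(a)$ for any $a$ such that $i\in U_{ab}$ for all $b\notin\pi(a)$. Use an arbitrary label if there is no such $a$. For a good index, the true digit qualifies and no digit from another block does. The labeling is thus $\delta_0$-accurate. With probability $\Omega(1)$, Lemma 1 now gives an $r$-stable partition of value at least $\mathrm{val}(\Pi)>v$, with its exact labeling.

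One attempt succeeds with constant probability, and its expected number of pairs is
$$O(Rm\gamma^{-k}+n^{r/2}\log n)=O(\epsilon^{-2k-12}m+n^{r/2}\log n).$$
Aborting at a large constant multiple of this bound keeps the success probability constant. Listing the outputs of $O(\log(2/\eta))$ independent attempts reduces the failure probability for our fixed key to $\eta/2$. ∎

*Proof of Theorem 1.* Put $r=\lfloor2s\rfloor$. Call $v$ *attainable* if, for every $\eta>0$, some polynomial time algorithm with $\tilde O(n^s)$ pairs extracts an $r$-stable partition of value at least $v$, with probability at least $1-\eta$, for infinitely many $n$. Repeating Lemma 1 shows that $\mathrm{val}(\Pi_r)$ is attainable. Let $v_f(s)$ be the largest attainable value of an $r$-stable partition.

Lemma 2 gives $\alpha_f(s,\lambda)\ge v_f(s)^\lambda$. Suppose that the inequality is strict. Then, for some constant $\epsilon>0$, some adversary wins with probability at least $v_f(s)^\lambda+\epsilon$ at infinitely many lengths $n_0$. The map $n_0\mapsto n$ in Theorem 4 is injective and easy to invert, so the reduction is a uniform algorithm with $\tilde O(n^s)$ pairs. It makes the next larger value of an $r$-stable partition attainable, a contradiction. Hence equality holds, and $v_f(s)=\alpha_f(s,1)$ is nondecreasing.

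For the last assertion, take $c=\min\{1/10,(s'-s)/(2k+12)\}$, decreased to a rational if necessary. Suppose that an adversary wins with probability more than $v_f(s')^\lambda+n_0^{-c}$ for infinitely many $n_0$. Apply Theorem 4 with $r=\lfloor2s'\rfloor$ and $\epsilon=n_0^{-c}$. The reduction uses $\tilde O(n^{s'})$ pairs, which contradicts the maximality of $v_f(s')$. ∎

*Proof of Theorem 2.* Parts 1 and 2 follow from Theorem 1 and Fact 1. For prime $d$, a stable partition of value greater than $1/d$ consists of singletons, and Lemma 2 selects an equivalent key.

Now let $f=f_{k_1,k_2}$. By Fact 1, the exact labeling of a $2$-stable partition of value greater than $1/10$ reveals $\sigma\bmod p$ for some $p\in\{2,5\}$. We show that $O(n\log n)$ more pairs then narrow a balanced $\sigma$ down to at most five candidates. Put $p'=10/p$.

Subtracting the tail from a response reveals the selected table digit modulo $p$. Call a pair *usable* if exactly one table entry has that residue. This event has probability $(1-1/p)^9+o(1)$, and it does not depend on the tail indices. A usable pair identifies the selected entry, so it gives a linear equation for $\sigma\bmod p'$.

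Let $z\in\mathbb Z_{p'}^n$ be nonconstant, with $t\ge1$ coordinates different from its most frequent value. We claim that a pair is usable and rules out $\sigma+z$ with probability $\Omega(t/n)$. Given all indices but the last, just one value of $z$ at the last index satisfies the homogeneous equation. At least $t$ indices have another value.

- If $t\ge2k$, at least $t/2$ of those indices are still available.
- If $t<2k$, the earlier indices avoid the $t$ exceptional coordinates with probability $1-O(1/n)$. At least $t$ choices then remain.

This proves the claim. There are at most $5(5n)^t$ vectors $z$ for each $t$. By a union bound, $O(n\log n)$ pairs rule out every nonconstant $z$ with probability $1-o(1)$. Gaussian elimination then leaves at most five candidates for $\sigma$.

Do this for each entry of the extracted list, discarding entries that leave more than five candidates. The result is a constant-size list containing $\sigma$, and Lemma 2 selects an equivalent key. In particular, $v_f(s)>1/10$ implies $v_f(s)=1$. ∎
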